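# Power Laws in the Predictor Hessian: A Sharp Analysis at Large Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-independent guarantees for sketched distributed learning assume that the absolute eigenvalues of the predictor Hessian sum to a bounded multiple $\kappa$ of the largest one. The assumption is motivated by an empirical power law in the spectrum. We ask whether a deep network produces such a law by itself, and with which exponent. For wide Gaussian networks, we prove that depth alone produces it. The $k$-th largest absolute eigenvalue is proportional to $k^{-3/4}$ for ReLU-type activations, and to $k^{-1}$ for smooth activations at the edge of chaos. We determine the constants and the sharp range of ranks, $m/L\ll k\ll mL$, at width $m$ and depth $L$. The same exponents govern the loss Hessian of a fixed dataset. The power law does not make $\kappa$ bounded: for ReLU networks, $\kappa=\Theta(m/\sqrt L)$.

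## 1 Introduction

The Hessian of a deep learning loss is the sum of a Gauss–Newton matrix and a weighted average of predictor Hessians $\nabla^2_\theta f(\theta;x)$. Shrivastava et al. [1] control the cost of sketching model updates through the eigenvalues $\Lambda_j$ of a single predictor Hessian. Their rates depend on
$$\kappa=\sum_j|\Lambda_j|\Big/\max_j|\Lambda_j|,$$
which their Assumption 4.2 takes to be $O(1)$. In support, their Remark 4.2 points to a power law that Papyan [2] observed numerically.

To our knowledge, no such law has been derived for the predictor Hessian. It is not evident that one should exist. The matrix involves a single input, so it cannot inherit a heavy tail from a data covariance, and at initialization every weight is Gaussian. Moreover, $\kappa$ depends on both the exponent of the law and the rank at which it stops.

We show that the law exists and compute both quantities. After an exact reduction, the *inverse* of the predictor Hessian is a block-banded Gaussian matrix plus a term local to each neuron. Large Hessian eigenvalues are small eigenvalues of this matrix. At large depth, its spectrum has a cubic-root cusp at zero for piecewise linear activations. Any curvature in the activation fills the cusp and changes the exponent.

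All results take $m\to\infty$ before $L\to\infty$. The contributions are:

1. We prove a power law with explicit constants for two classes of activations, and identify where it ends (Theorem 1).
2. We extend both exponents to the loss Hessian. The inputs drop out of the limit, and the residuals affect only the constant (Theorem 2).
3. We compute the nuclear norm and show that $\kappa=\Theta(m/\sqrt L)$ for ReLU networks. Thus $\kappa$ grows with width and *decreases* with depth (Theorem 3).

| Analysis | Information on the spectrum | Status |
|---|---|---|
| Liu et al. [4], Banerjee et al. [5] | spectral norm $\tilde O(m^{-1/2})$ at fixed depth | proved |
| Jacot et al. [6] | limits of the first two moments | proved |
| Papyan [2] | power-law density | measured |
| Shrivastava et al. [1] | $\kappa=O(1)$ | assumed |
| This work, ReLU-type | decay $k^{-3/4}$ for $m/L\ll k\ll mL$, and $\kappa=\Theta(m/\sqrt L)$ | proved |
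| This work, smooth and critical | decay $k^{-1}$ for $m/L\ll k\ll mL$ | proved |

Table 1: Results on the predictor Hessian.

## 2 Related Work

**Hessian spectra.** Besides the works in Table 1, Singh et al. [7] study Hessian rank, and Pennington and Bahri [8] model shallow Hessians under freeness assumptions. Xie et al. [3] measure power laws in trained networks and interpret them through maximum entropy. Recent papers attribute the gap between outliers and bulk to depth [9], and relate the spectrum to the data [10]. Our subject is the tail of the bulk.

**Critical random matrices.** The closest mathematical precedent is due to Hu and Sompolinsky [11]. For a linear recurrent network with Gaussian connectivity $X$, they find that the spectrum of $(I-X)^{-1}(I-X)^{-\top}$ has density tail $\frac{\sqrt3}{2\pi}x^{-5/3}$ at the edge of stability. This corresponds to our infinite-depth law for the identity activation. Haagerup et al. [12] find a related exponent $3/2$ for resolvent norms. Neither work treats Hessians, activation curvature, or the cutoff at finite depth.

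**Techniques.** Our factorization is a form of second-order backpropagation [13]. Rahimi [14] uses this layered structure to solve Hessian systems. The limit at fixed depth follows from standard tools: Gaussian conditioning [15, 16] and Dyson equations [17, 18]. The main work is to analyze the resulting equations uniformly in depth, using an interpolation in the spirit of Guerra and Toninelli [19]. We also use the edge-of-chaos correlation asymptotics of [20, 21] and the sign symmetrization of Hanin and Nica [22].

**Notation.** $Z,Z'$ are independent standard normal variables. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|M|_2=\|M\|_F/\sqrt m$. The number of singular values of $M$ exceeding $t$ is $n(M,t)$. A Ginibre matrix is $m\times m$ with independent $\mathcal N(0,1/m)$ entries. Unsubscripted constants $c,C>0$ depend only on the activation. The symbols $o_P,O_P$ refer to $m\to\infty$ at fixed $L$.

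## 3 The Predictor Hessian of a Deep Network

We use the architecture of [1], with optional biases. With $\alpha_0=x\in\mathbb R^d$, $m_0=d$ and $m_l=m$ for $l\ge1$,
$$z_l=\frac{W_l\alpha_{l-1}}{\sqrt{m_{l-1}}}+\sigma_b\beta_l,\qquad \alpha_l=\phi(z_l)\quad(1\le l\le L),\qquad f(\theta;x)=\frac{v^\top\alpha_L}{\sqrt m}.$$
The vector $\theta$ collects all $W_l$, $\beta_l$ and $v$.

**Assumption 3.1 (Activation).** *One of the following holds.*

- **(H)** *$\phi(z)=c_+z$ for $z\ge0$ and $\phi(z)=c_-z$ for $z<0$.*
- **(S)** *$\phi$ is $C^2$ and not affine, and $\phi',\phi''$ are bounded.*

In case (H) we set $\phi''=0$ and $\phi'(0)=c_+$. This gives the true Hessian whenever no pre-activation vanishes.

**Assumption 3.2 (Initialization).** *The entries of $\theta_0$ are independent $\mathcal N(0,1)$ variables.*

**Assumption 3.3 (Criticality).** *$\mathbb E\phi'(Z)^2=1$ and $\mathbb E\phi(Z)^2+\sigma_b^2=\|x\|^2/d+\sigma_b^2=1$.*

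In case (H), Assumption 3.3 is only a normalization of a bias-free network. Rescaling the activation, the input, or the common weight variance multiplies the Hessian by a constant.

In case (S), it is the edge-of-chaos condition [20], in units where pre-activations have variance one. For example, it holds for $\lambda\tanh(qz)$ with any $q>0$ and suitable $\lambda,\sigma_b$.

Assumption 3.2 is the usual tangent-kernel initialization. The smaller readout used in [1] is discussed in Remark 4.2.

### 3.1 Limitations of Moment Calculations

Define
$$\xi=\phi'(Z),\qquad \psi=\phi''(Z)Z',\qquad K_1=\mathbb E\xi^4,\qquad K_2=\mathbb E\psi^2 .$$
Then $K_2=0$ in case (H), and $K_2>0$ in case (S).

The formula of [6] for the limit of $\|\nabla^2f\|_F^2$ specializes to $\sum_{l\le L}(2l+K_2l^2)$, while the rank is at most $2Lm$. The mean square of the nonzero eigenvalues of $\sqrt m\nabla^2f$ therefore diverges with depth. This calculation cannot distinguish a spectrum that dilates from one that develops a heavy tail.

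### 3.2 The Inverse Hessian Is Banded

Put $X_l=W_l/\sqrt m$ for $l\ge2$ and $D_l=\operatorname{diag}\phi'(z_l)$. Define
$$g_L=v,\qquad \delta_l=D_lg_l,\qquad g_{l-1}=X_l^\top\delta_l,\qquad E_l=\operatorname{diag}(\phi''(z_l)\odot g_l).$$
Let $D,E$ be the corresponding block-diagonal matrices. Let $X$ have $X_l$ in block $(l,l-1)$ and zeros elsewhere, and set $G=(I-XD)^{-1}=\sum_{k<L}(XD)^k$.

For a parameter direction $\dot\theta$, define $J\dot\theta=(u,w)\in\mathbb R^{2Lm}$ by
$$u_l=\frac{\dot W_l\alpha_{l-1}}{\sqrt{m_{l-1}}}+\sigma_b\dot\beta_l,\qquad w_l=\frac{\dot W_{l+1}^\top\delta_{l+1}}{\sqrt m}\ \ (l<L),\qquad w_L=\dot v .$$
Lemma A.1 shows that
$$\sqrt m\,\nabla^2f=J^\top\mathcal HJ,\qquad \mathcal H=\mathcal H(X,D,E)=\begin{pmatrix}G^\top EG&G^\top D\\ DG&0\end{pmatrix}.\tag{1}$$
If $D$ is invertible, direct multiplication gives
$$\mathcal H^{-1}=\begin{pmatrix}0&D^{-1}-X\\ D^{-1}-X^\top&-ED^{-2}\end{pmatrix}.\tag{2}$$
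All products of weight matrices have disappeared from (2). Its lower right block is what distinguishes the two classes of activations.

## 4 Large-Depth Analysis of the Spectrum

Fix a sequence $R_m=o(\sqrt m)$. Let $\mathcal B_m$ be the set of parameters for which every $W_l$, $\beta_l$ and $v$ is within $R_m$ of its initial value, in spectral or Euclidean norm. This set contains the neighborhoods used in analyses of lazy training.

**Proposition 4.1.** *Under Assumptions 3.1–3.3, for each $L$ there is a nonincreasing function $N_L:(0,\infty)\to[0,2]$ such that, at each of its continuity points,*
$$\sup_{\theta\in\mathcal B_m}\Big|\frac{n(\sqrt m\,\nabla^2f(\theta;x),t)}{Lm}-N_L(t)\Big|=o_P(1).$$
*There is also a continuous function $N_\infty$ with $\sup_t|N_L(t)-N_\infty(t)|\le4/L$.*

### 4.1 Single Input

Set
$$(\gamma,c_\phi)=\Big(\frac43,\ \frac{3\sqrt3}{2\pi K_1^{1/3}}\Big)\ \text{ in case (H)},\qquad (\gamma,c_\phi)=\Big(1,\ \frac2\pi\sqrt{\frac{K_2}{K_1}}\Big)\ \text{ in case (S)}.$$

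**Theorem 1.** *Under Assumptions 3.1–3.3, $N_\infty(t)\sim c_\phi t^{-\gamma}$ as $t\to\infty$. Moreover,*
$$N_L(t_L)\sim c_\phi\,t_L^{-\gamma}\qquad\text{whenever } t_L\to\infty\text{ and }t_L=o(L^{2/\gamma}).\tag{3}$$
*For all $L$ and all $t>0$,*
$$N_L(t)\le Ct^{-\gamma}\min\big\{1,(L^{2/\gamma}/t)^{2-\gamma}\big\}.\tag{4}$$
*In particular, the asymptotic relation in (3) fails if $t_L/L^{2/\gamma}\to\infty$.*

Order the eigenvalues by decreasing absolute value. Inverting (3) gives, in the iterated limit,
$$|\Lambda_k|\sim\frac1{\sqrt m}\Big(\frac{c_\phi Lm}{k}\Big)^{1/\gamma},\qquad \frac mL\ll k\ll Lm .$$
Although the exponents differ, the range of ranks is the same in both classes. The proof is in Appendix C.

### 4.2 Multiple Inputs

The Hessian of $\frac1N\sum_i\ell(y_i,f(\theta;x_i))$ differs by rank at most $N$ from $\sum_ir_i\nabla^2f(\theta;x_i)$, where $r_i=\ell_i'/N$. Since $r$ depends on $\theta$, we give a result uniform in $r$.

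Let $\omega=3$ in case (H) and $\omega=2$ in case (S). With $N_\infty(\infty)=0$, define
$$\rho_r(h)^2=(1-h^\omega)\sum_ir_i^2+h^\omega\Big(\sum_ir_i\Big)^2,\qquad \bar N_r(t)=\int_0^1N_\infty\big(t/\rho_r(h)\big)\,dh .$$

**Theorem 2.** *Let Assumptions 3.1–3.3 hold with $\phi$ nonlinear, for fixed inputs $x_1,\dots,x_N$ with $x_i\ne\pm x_j$ when $i\neq j$. For all $t,\varepsilon,R>0$,*
$$\lim_{L\to\infty}\limsup_{m\to\infty}\Pr\Big[\sup_{\theta\in\mathcal B_m,\ \|r\|\le R}\Big|\frac{n\big(\sqrt m\sum_ir_i\nabla^2f(\theta;x_i),t\big)}{Lm}-\bar N_r(t)\Big|>\varepsilon\Big]=0 .$$
*For $r\ne0$, we have $\bar N_r(t)\sim c_\phi t^{-\gamma}\int_0^1\rho_r(h)^\gamma dh$ as $t\to\infty$.*

The integral is positive, so no cancellation between samples removes the power law. The proof is in Appendix D.

### 4.3 The Constant $\kappa$

**Theorem 3.** *Under Assumptions 3.1–3.3, at $\theta_0$,*
$$\frac{\|\nabla^2f\|_*}{L\sqrt m}\longrightarrow I_L:=\int_0^\infty N_L(t)\,dt\quad\text{in probability as }m\to\infty .$$
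*As $L\to\infty$, $I_L$ has a finite positive limit in case (H), and $I_L\sim2c_\phi\log L$ in case (S). For each $L$, with probability tending to one as $m\to\infty$:*

- *in case (H), $cL^{3/2}\le\sqrt m\,\|\nabla^2f\|\le CL^{3/2}$ and $cm/\sqrt L\le\kappa\le Cm/\sqrt L$;*
- *in case (S), $c_Lm/\sqrt{\log m}\le\kappa\le2Lm$ for some $c_L>0$.*

The proof is in Appendix E.

**Remark 4.2.** In [1], $v_0$ is a unit vector. Theorem 1 does not cover that scaling, but $\kappa$ is unbounded there too. Indeed, $\|g_l\|=O_P(1)$, so (1) gives $\|\sqrt m\nabla^2f\|=O_P(1)$. The $(v,W_L)$ block of this matrix has the $m$ singular values $|\phi'(z_{L,j})|\,\|\alpha_{L-1}\|/\sqrt{m_{L-1}}$. Their sum is of order $m$, and hence so is $\kappa$ at fixed depth.

Under either scaling, the term $\kappa c_H/\sqrt m$ in the rates of [1] is at least the nuclear norm, which grows like $\sqrt m$. This limits that bound. It is not a lower bound for sketching itself.

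## 5 Examples

We report no new experiments. Table 2 evaluates the constants for three critical, bias-free networks.

| Activation | $K_1$ | $K_2$ | $\gamma$ | $c_\phi$ |
|---|---|---|---|---|
| $z$ | $1$ | $0$ | $4/3$ | $0.827$ |
| $\sqrt2\max(z,0)$ | $2$ | $0$ | $4/3$ | $0.656$ |
| $\sin z+\cos z$ | $(3-e^{-8})/2$ | $1$ | $1$ | $0.520$ |

Table 2: Tail exponents and constants.

The first row agrees with [11] once both signs of each eigenvalue are counted. The ReLU tail corresponds to a density exponent $7/3$. For a trained VGG11, Papyan [2] obtained fitted exponents $2.7$ and $2.2$ by two methods. That network is outside our assumptions, so the comparison is only suggestive.

## 6 Discussion and Conclusion

A power-law Hessian spectrum can arise without training, structured data, or heavy-tailed weights. Critical propagation through many layers is sufficient, and the curvature of the activation selects the exponent. The law ends at rank of order $m/L$, which explains how a rapidly decaying spectrum can coexist with a $\kappa$ that grows with width.

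**Limitations.** We treat fully connected Gaussian networks, with width tending to infinity first and the number of samples fixed. The sharp window is proved only for one input. We do not claim that sketched iterates, or networks that learn features, stay in $\mathcal B_m$. For smooth activations, we do not determine the depth dependence of $\kappa$.

## A Reduction to a Gaussian Model

We repeatedly use Ky Fan's inequality and its consequence:
$$n(M+M',t+t')\le n(M,t)+n(M',t'),\qquad n(M+M',t)\le\operatorname{rank}M+\|M'\|_F^2/t^2.\tag{5}$$
Thus perturbations of rank $o_P(m)$, or of size $o_P(1)$ in $|\cdot|_2$, preserve limits of $n(\cdot,t)/m$ at continuity points.

**Lemma A.1 (Factorization).** *Identity (1) holds at every $\theta$. Up to rank $2L$, the matrix $(JJ^\top)^{1/2}$ is block diagonal with scalar blocks. Their squares are $\|\alpha_{l-1}\|^2/m_{l-1}+\sigma_b^2$ on $u_l$, $\|\delta_{l+1}\|^2/m$ on $w_l$ for $l<L$, and $1$ on $w_L$.*

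*Proof.* Differentiate along a straight line with direction $\dot\theta$. Then $\dot z_l=u_l+X_lD_{l-1}\dot z_{l-1}$, so $\dot z=Gu$. A second differentiation gives
$$\langle g_l,\ddot\alpha_l\rangle=\langle\dot z_l,E_l\dot z_l\rangle+2\langle w_{l-1},D_{l-1}\dot z_{l-1}\rangle+\langle g_{l-1},\ddot\alpha_{l-1}\rangle,$$
where terms with index zero are absent. Also $\sqrt m\,\ddot f=2\langle w_L,D_L\dot z_L\rangle+\langle g_L,\ddot\alpha_L\rangle$. Summing,
$$\sqrt m\,\ddot f=\langle Gu,EGu\rangle+2\langle w,DGu\rangle,\tag{6}$$
which is (1).

The diagonal blocks of $JJ^\top$ are the stated scalars. Its other nonzero blocks are $\delta_l\alpha_{l-1}^\top/m$ in position $(u_l,w_{l-1})$, and their transposes. These act within a subspace of dimension at most $2L$ that the diagonal part preserves. ∎

Let $Z_c$ be standard normal with correlation $c$ to $Z$. Put $\mathcal C(c)=\sigma_b^2+\mathbb E\phi(Z)\phi(Z_c)$, so that $\mathcal C'(c)=\mathbb E\phi'(Z)\phi'(Z_c)$. For $N$ inputs, applying functions entrywise, define
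$$\Sigma_1=(x_i^\top x_j/d+\sigma_b^2)_{ij},\quad \Sigma_{l+1}=\mathcal C(\Sigma_l),\quad \Pi_L=\mathbf 1\mathbf 1^\top,\quad \Pi_{l-1}=\Pi_l\odot\mathcal C'(\Sigma_l).$$
A superscript $i$ refers to input $x_i$.

**Lemma A.2 (Signals).** *At $\theta_0$, the following hold.*

1. *The empirical law of the $m$ rows of $(z_l^i,g_l^i)_{i\le N}$ converges to $\mathcal N(0,\Sigma_l)\otimes\mathcal N(0,\Pi_l)$, in probability, in quadratic Wasserstein distance.*
2. *On an enlarged probability space there are independent Ginibre matrices $\tilde X_l$, independent of all these vectors, with $\operatorname{rank}(X_l-\tilde X_l)\le2N$.*

*Proof.* Given the preceding layers, the rows of $(z_l^i)_i$ are independent centered Gaussian vectors with covariance $(\langle\alpha_{l-1}^i,\alpha_{l-1}^j\rangle/m_{l-1}+\sigma_b^2)_{ij}$. Induction and the law of large numbers give their limiting law.

Let $P_l$ project onto the span of the $\alpha_{l-1}^i$. Conditioning successively on the biases and pre-activations gives $X_l=X_lP_l+X_l'(I-P_l)$. Here $X_lP_l$ is determined by the forward pass, and the $X_l'$ are independent Ginibre matrices, independent of that pass and of $v$. Therefore
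$$g^i_{l-1}-X_l'^\top\delta_l^i=P_lg_{l-1}^i-P_lX_l'^\top\delta_l^i .$$
The first term on the right is conditionally Gaussian in $v$. The second is conditionally Gaussian in $X_l'$, on which $\delta_l^i$ does not depend. Both are centered, with covariance of rank at most $N$ and norm $O_P(1)$. Hence both have norm $O_P(1)$.

Given the forward pass and the $\delta_l^i$, the rows of $(X_l'^\top\delta_l^i)_i$ are independent centered Gaussian vectors with covariance $(\langle\delta_l^i,\delta_l^j\rangle/m)_{ij}$. Part 1 at layer $l$ shows that this covariance tends to $\Pi_{l-1}$, because $\phi'$ is bounded and continuous almost everywhere. Backward induction from $g_L^i=v$ proves part 1.

Let $Q_l$ project onto the span of the $\delta_l^i$. The backward pass reveals only $Q_LX_L',\dots,Q_2X_2'$, in that order, and each $Q_l$ is known before its turn. With fresh Ginibre matrices $X_l''$, take $\tilde X_l=(I-Q_l)X_l'+Q_lX_l''$. ∎

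**Lemma A.3 (Continuity).** *Consider tuples $(X,D,E,J)$ and $(X',D',E',J')$ with $k$ layers, in which all matrices other than $E,E'$ have norm at most $K$. For $\tau\ge1$, let $E^\tau$ retain the entries of $E$ of magnitude at most $\tau$. Then*
$$|J^\top\mathcal HJ-J'^\top\mathcal H'J'|_2\le C_{k,K}\Big[\tau\big(\|J-J'\|+\|X-X'\|+|D-D'|_2\big)+|E-E'|_2+|E-E^\tau|_2\Big].$$

*Proof.* The matrix in (1) is a polynomial in the tuple and is affine in $E$. Replace both $E$ and $E'$ by $E^\tau$, then exchange the other factors one at a time. Use $|MM'|_2\le\|M\|\,|M'|_2$, its transpose, and the fact that each factor has rank at most $2km$. ∎

**Lemma A.4 (Reduction).** *We have $\sup_{\theta\in\mathcal B_m}|\sqrt m\nabla^2f(\theta)-\sqrt m\nabla^2f(\theta_0)|_2=o_P(1)$. Moreover, $\sqrt m\nabla^2f(\theta_0)$ and $\mathcal H(\tilde X,D,E)$ have the same limiting counting function.*

*Proof.* All estimates in this paragraph are uniform over $\mathcal B_m$. Since $\|X_l\|=O_P(1)$ and $\phi$ is Lipschitz, each $z_l$ and $\alpha_l$ moves by $o_P(\sqrt m)$. The functions $\phi',\phi''$ are bounded and continuous almost everywhere, so Lemma A.2 gives the same conclusion for $\phi'(z_l)$ and $\phi''(z_l)$. That lemma also gives uniform integrability of the squared entries of the initial $g_l$. Backward induction now shows that $g_l$, $\delta_l$ and the diagonal of $E_l$ move by $o_P(\sqrt m)$. Apply Lemma A.3 and let $\tau\to\infty$.

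The nonzero eigenvalues of $J^\top\mathcal HJ$ are those of $(JJ^\top)^{1/2}\mathcal H(JJ^\top)^{1/2}$. At $\theta_0$, the scalars in Lemma A.1 tend to one and $|\mathcal H|_2=O_P(1)$. Finally, replacing $X$ by $\tilde X$ changes $G$, and hence $\mathcal H$, by rank $O(L)$, by the resolvent identity. Apply (5). ∎

## B The Dyson Equation on a Ring

Since $\phi''=0$ almost everywhere on $\{\phi'=0\}$, with probability tending to one every neuron with $D_{jj}=0$ also has $E_{jj}=0$. Its rows and columns in $\mathcal H$ then vanish. Delete these neurons, so that (2) applies.

Use $\tilde X$ in (2), and add $\sqrt s\,\tilde X_1$ to its block $(1,L)$. Here $\tilde X_1$ is a further independent Ginibre matrix and $0\le s\le1$. Call the resulting symmetric matrix $\mathcal K_s$. Thus $\mathcal K_0$ is the inverse of the reduced Hessian, while $\mathcal K_1$ closes the layers into a ring. Read layer indices modulo $L$, and put $s_1=s$ and $s_l=1$ otherwise.

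**Lemma B.1.** *For $\operatorname{Im}\zeta>0$, the traces of the $u_l$ and $w_l$ diagonal blocks of $\mathcal R=(\mathcal K_s-\zeta)^{-1}$, divided by $m$, converge in probability to deterministic Stieltjes transforms $U_l,V_l$. With $A_l=\zeta+s_lV_{l-1}$ and $B_l=\zeta+s_{l+1}U_{l+1}$, these satisfy*
$$U_l=\mathbb E\frac{\psi+\xi^2B_l}{1-A_l(\psi+\xi^2B_l)},\qquad V_l=\mathbb E\frac{\xi^2A_l}{1-A_l(\psi+\xi^2B_l)}.\tag{7}$$
*They are purely imaginary on the imaginary axis. For $s=1$, they depend on neither $l$ nor $L$.*

*Proof.* Condition on $D,E$. By passing to subsequences, we may assume that the empirical law of their diagonal entries in each layer converges to that of $(\xi,\psi)$.

Write $\mathcal K_s=\mathcal K^{\rm loc}-\mathbb X$, where $\mathbb X$ is the Gaussian part. The matrix $\mathcal K^{\rm loc}$ is a direct sum, over neurons, of blocks
$$\begin{pmatrix}0&1/D_{jj}\\1/D_{jj}&-E_{jj}/D_{jj}^2\end{pmatrix}.$$
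Since $\|\mathcal R\|\le1/\operatorname{Im}\zeta$, the Gaussian Poincaré inequality bounds the variance of each normalized trace by $O(m^{-2})$.

Gaussian integration by parts gives $\mathbb E[\mathbb X\mathcal R]=\mathbb E[\mathbb X'\mathcal R\mathbb X'\mathcal R]$, where $\mathbb X'$ is an independent copy. Averaging $\mathbb X'\mathcal R\mathbb X'$ over $\mathbb X'$ gives the scalar blocks $s_lm^{-1}\operatorname{tr}\mathcal R_{w_{l-1}w_{l-1}}$ on $u_l$ and $s_{l+1}m^{-1}\operatorname{tr}\mathcal R_{u_{l+1}u_{l+1}}$ on $w_l$. The remainder has norm $O(1/m)$. Define $A_l,B_l$ temporarily using expected traces. The identity $(\mathcal K_s-\zeta)\mathcal R=I$ then yields
$$\big(\mathcal K^{\rm loc}-\operatorname{diag}(A_l,B_l)\big)\mathbb E\mathcal R=I+O(1/m)$$
in spectral norm.

The matrix in parentheses has an inverse of norm at most $1/\operatorname{Im}\zeta$. The diagonal entries of that inverse are the integrands in (7). These are bounded and continuous in $(\xi,\psi)$, and vanish at $(0,0)$. Hence every subsequential limit solves (7).

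By the resolvent identity, the right side of (7) is $(\operatorname{Im}\zeta)^{-2}$-Lipschitz in $(U,V)$, in the maximum norm, when these have nonnegative imaginary parts. The solution is therefore unique for $\operatorname{Im}\zeta>1$. Vitali's theorem gives convergence on the whole upper half-plane.

Since $(\xi,\psi)$ and $(\xi,-\psi)$ have the same law, (7) is invariant under $(\zeta,U,V)\mapsto(-\bar\zeta,-\bar U,-\bar V)$. For $s=1$, the solution for $L=1$ solves (7) for every $L$. Uniqueness and analytic continuation give the last two claims. ∎

**Proof of Proposition 4.1.** Let $\nu_{L,s}$ have Stieltjes transform $L^{-1}\sum_l(U_l+V_l)$. It is the vague limit of the eigenvalue counting measure of $\mathcal K_s$ divided by $Lm$, and has mass at most two. Define
$$N_L(t)=\nu_{L,0}\{|\lambda|<1/t\},\qquad N_\infty(t)=\nu_{L,1}\{|\lambda|<1/t\}.$$
Lemma A.4 gives the claimed convergence. The inequality $\operatorname{rank}(\mathcal K_1-\mathcal K_0)\le2m$ gives $|N_L-N_\infty|\le4/L$.

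For continuity, take $s=1$ and $\zeta=\lambda+i\eta$, with $\lambda\ne0$ and $\eta\downarrow0$. When $\xi\neq0$, the integrands in (7) are
$$\big((\psi+\xi^2B)^{-1}-A\big)^{-1}\quad\text{and}\quad \xi^2\big(A^{-1}-\psi-\xi^2B\big)^{-1}.$$
They are bounded by $1/\operatorname{Im}A$ and $1/\operatorname{Im}B$ respectively, and both bounds are at most $1/\eta$.

If the measure of $U$ had an atom at $\lambda$, then $\operatorname{Im}B\to\infty$, so $V\to0$ and $A\to\lambda$. The first integrand would tend to $-1/\lambda$. Dominated convergence would give $\eta U\to0$, a contradiction.

If the measure of $V$ had an atom, then similarly $\operatorname{Im}A\to\infty$ and $B\to\lambda$. The second integrand would tend to $-\xi^2/(\psi+\xi^2\lambda)$, which is almost surely finite on $\{\xi\ne0\}$. This gives the same contradiction. ∎

## C Analysis of the Tail: Proof of Theorem 1

At $\zeta=i\eta$, write $A_l=ia_l$, $B_l=ib_l$, $U_l=i\hat U_l$ and $V_l=i\hat V_l$. Then $a_l,b_l\ge\eta$. Set
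$$\Delta_l=(1+\xi^2a_lb_l)^2+a_l^2\psi^2,\qquad S_l=\mathbb E\frac{\xi^2(1+\xi^2a_lb_l)}{\Delta_l},\qquad T_l=\mathbb E\frac{\psi^2}{\Delta_l}.$$
Taking imaginary parts in (7) gives $\hat V_l=S_la_l$ and $\hat U_l=S_lb_l+T_la_l$. Hence
$$a_{l+1}=\eta+s_{l+1}S_la_l,\qquad b_{l-1}=\eta+s_l(S_lb_l+T_la_l).\tag{8}$$
Jensen's inequality and $\mathbb E\xi^2=1$ give
$$0<S_l\le\mathbb E\frac{\xi^2}{1+\xi^2a_lb_l}\le\frac1{1+a_lb_l},\qquad 0\le T_l\le K_2.\tag{9}$$
We will study
$$F_s(\eta)=\frac1L\sum_l(\hat U_l+\hat V_l)=\int\frac{\eta\,d\nu_{L,s}(\lambda)}{\lambda^2+\eta^2},\qquad \Phi_s(\eta)=\int_0^\eta F_s(y)\,dy .$$

### C.1 Bounds Uniform in Depth

**Lemma C.1.** *For all $L,s,l$ and $0<\eta\le1$, we have $a_l,b_l\le8\eta^{1/3}$ in case (H). In case (S), we have $a_l\le C\eta^{1/2}$ and $b_l\le C$. Consequently,*
$$F_s(\eta)\le C\eta^{\gamma-1},\qquad \hat U_1\hat V_L\le C\eta^{\gamma/2}.\tag{10}$$

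*Proof.* Extend all sequences periodically to $\mathbb Z$. Let $\bar a=a_n=\max_la_l$ and $T_*=\min_lT_l$. Suppose $\bar a\ge8\eta$, and put $k=\lfloor\bar a/(2\eta)\rfloor$.

Since $a_{l+1}\le a_l+\eta$, we have $a_l\ge\bar a/2$ for $n-k\le l\le n$. Iterating (8) also gives
$$\bar a\le k\eta+\bar a\prod_{l=n-k}^{n-1}s_{l+1}S_l .$$
The product is thus at least $1/2$. So is every subproduct, since all factors lie in $[0,1]$.

Put $\vartheta=\eta+T_*\bar a/4$. For $n-k<l<n$, equation (8) gives $b_{l-1}\ge\vartheta+s_lS_lb_l$. Therefore $b_{n-1-j}\ge j\vartheta/2$ for $0\le j<k$. By (9),
$$2\ge\prod_{l=n-k}^{n-1}S_l^{-1}\ge1+\sum_{l=n-k}^{n-1}a_lb_l\ge1+\frac{\bar a\vartheta k(k-1)}8 .$$
As $k-1\ge\bar a/(4\eta)$, we have proved that
$$\bar a<8\eta\qquad\text{or}\qquad \bar a^3(\eta+T_*\bar a/4)\le128\eta^2.\tag{11}$$
In both activation classes this gives $\bar a\le8\eta^{1/3}$. In case (H), reversing the layers exchanges $a$ and $b$ in (8), so the same bound holds for $b$.

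In case (S), let $\bar b=b_{l-1}$ be the maximum of $b$. By (8), (9) and $\eta\le a_l$,
$$\bar b\le(1+K_2)a_l+\frac{\bar b}{1+a_l\bar b}.$$
Rearranging and using $a_l\le8$ gives $\bar b^2\le(1+K_2)(1+8\bar b)$, so $\bar b\le C$. Since $a$ and $b$ are bounded and $K_2>0$, it follows that $T_*\ge c$. Now (11) gives $\bar a\le C\eta^{1/2}$.

Finally, $\hat V_l\le a_l$ and $\hat U_l\le b_l+K_2a_l$ imply (10). ∎

**Proof of (4).** The integral formula for $F_0$ gives $N_L(t)\le2F_0(1/t)/t$. Together with (10) and $N_L\le2$, this proves $N_L(t)\le Ct^{-\gamma}$ for all $t>0$. The same bound holds for $N_\infty$.

When $s=0$, we have $a_1=b_L=\eta$. For every $\eta>0$, equation (8) then gives $a_l\le L\eta$ and $b_l\le(L+K_2L^2)\eta$. Hence $N_L(t)\le C(L+K_2L^2)t^{-2}$. This is the second bound in (4), since $(L^{2/\gamma})^{2-\gamma}$ equals $L$ in case (H) and $L^2$ in case (S). ∎

### C.2 Comparing the Network with the Ring

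The rank bound $4/L$ would give (3) only for $t_L=o(L^{1/\gamma})$. The following estimate reaches the full window.

**Lemma C.2.** *For $0<\eta\le1$, we have $0\le\Phi_1(\eta)-\Phi_0(\eta)\le C\eta^{\gamma/2}/L$.*

*Proof.* Condition on $D,E$ as in Lemma B.1, and set $\Psi(s,\eta)=m^{-1}\mathbb E\log|\det(\mathcal K_s-i\eta)|$. Then $\partial_\eta\Psi\to LF_s(\eta)$. Gaussian integration by parts in $\tilde X_1$ gives
$$\partial_s\Psi=-\frac1{m^2}\operatorname{Re}\sum_{j\in u_1,\ j'\in w_L}\mathbb E\big[\mathcal R_{jj}\mathcal R_{j'j'}+\mathcal R_{jj'}^2\big]\longrightarrow\hat U_1\hat V_L .$$
Here the normalized traces concentrate, and $\sum|\mathcal R_{jj'}|^2\le m/\eta^2$.

For $0<\eta'<\eta$, both derivatives are uniformly bounded on $[0,1]\times[\eta',\eta]$. Integrating around this rectangle and letting $m\to\infty$ gives
$$L\int_{\eta'}^\eta(F_1-F_0)\,dy=\int_0^1\big[(\hat U_1\hat V_L)(s,\eta)-(\hat U_1\hat V_L)(s,\eta')\big]ds .$$
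Let $\eta'\downarrow0$ and apply (10). ∎

### C.3 Solving the Ring

For $s=1$, equation (8) reduces to
$$a(1-S)=\eta,\qquad b(1-S)=\eta+aT,\qquad F_1=a+b-2\eta.\tag{12}$$
As $\eta\downarrow0$, Lemma C.1 gives $a\to0$ and $ab\to0$. By dominated convergence, $T\to K_2$ and
$$1-S=\mathbb E\frac{\xi^4ab(1+\xi^2ab)+\xi^2a^2\psi^2}{\Delta}=(K_1+o(1))ab+O(K_2a^2).$$

In case (H), $T=0$. Thus $a=b$ and $K_1a^3\sim\eta$.

In case (S), (12) gives $(b/a)(1-S)=1-S+T\to K_2$. The left side is $(K_1+o(1))b^2+O(ab)$, so $b\to\sqrt{K_2/K_1}$.

Consequently $F_1(\eta)\sim C_\phi\eta^{\gamma-1}$, where $C_\phi=2K_1^{-1/3}$ in case (H) and $C_\phi=\sqrt{K_2/K_1}$ in case (S). Integrating,
$$\Phi_1(\eta)\sim C_\phi\eta^\gamma/\gamma.\tag{13}$$
This function does not depend on $L$.

### C.4 Recovering the Eigenvalue Counts

By Tonelli's theorem,
$$\Phi_0(\eta)=\frac12\int\log\Big(1+\frac{\eta^2}{\lambda^2}\Big)d\nu_{L,0}(\lambda)=\int_0^\infty N_L(t)\frac{\eta^2t}{1+\eta^2t^2}\,dt .$$
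Let $t_L$ be as in (3), and put $q_L(\tau)=t_L^\gamma N_L(t_L\tau)$. For each fixed $y>0$, Lemma C.2 and (13) give
$$\int_0^\infty\frac{q_L(\tau)\,\tau}{y^{-2}+\tau^2}\,d\tau=t_L^\gamma\Phi_1(y/t_L)+O(t_L^{\gamma/2}/L)\longrightarrow\frac{C_\phi y^\gamma}\gamma .$$

The functions $q_L$ are nonincreasing and bounded by $C\tau^{-\gamma}$. By Helly's theorem, every subsequence has a pointwise convergent subsequence. By dominated convergence, its limit $q$ has integral $C_\phi y^\gamma/\gamma$ against the same kernel. On the other hand,
$$\int_0^\infty\frac{\tau^{1-\gamma}}{y^{-2}+\tau^2}\,d\tau=\frac{\pi y^\gamma}{2\sin(\pi\gamma/2)} .$$
Uniqueness of the Stieltjes transform, in the variable $\tau^2$, gives
$$q(\tau)=\frac{2C_\phi\sin(\pi\gamma/2)}{\pi\gamma}\,\tau^{-\gamma}=c_\phi\tau^{-\gamma}$$
almost everywhere, and then everywhere by monotonicity. Thus $q_L(1)\to c_\phi$, which is (3). Applying the same argument directly to $\Phi_1$ proves the claim for $N_\infty$. ∎

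## D Multiple Inputs: Proof of Theorem 2

By Lemma A.4, it suffices to work at $\theta_0$. First fix $r$, and write $M_r=\sqrt m\sum_ir_i\nabla^2f(\theta_0;x_i)$. Implicit constants in this section may depend on $N$ and $r$.

**Step 1: Correlations.** The Hermite expansion writes $\mathcal C$ as a power series with nonnegative coefficients and $\mathcal C(1)=\mathcal C'(1)=1$. Since $\phi$ is nonlinear, $|\mathcal C'|<1$ on $(-1,1)$. For $i\ne j$, the numbers $y_l=1-(\Sigma_l)_{ij}$ are therefore positive and decrease to zero.

As $y\downarrow0$, we have $1-\mathcal C'(1-y)\sim Ky^\mu$ for some $K>0$. In case (S), $\mu=1$ because $\mathcal C''(1)=K_2$. In case (H), $\mu=1/2$ because
$$\mathcal C'(c)=1-\frac{(c_+-c_-)^2}{2\pi}\arccos c .$$
Thus $y_l-y_{l+1}\sim Ky_l^{1+\mu}/(1+\mu)$, and $y_{l+1}^{-\mu}-y_l^{-\mu}\to\mu K/(1+\mu)$. It follows that $1-\mathcal C'(1-y_l)\sim\omega/l$, where $\omega=1+1/\mu$.

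Taking products gives $(\Pi_l)_{ij}=(l/L)^\omega+o(1)$ as $L\to\infty$. This is uniform in $l\le L$: use the asymptotics for $l\ge\epsilon L$, and $|\mathcal C'|\le1$ for smaller $l$. Hence
$$\rho_l:=(r^\top\Pi_lr)^{1/2}=\rho_r(l/L)+o(1)\quad\text{uniformly in }l.\tag{14}$$

**Step 2: Cutting the network.** Fix $k$ and divide the layers into consecutive segments $I$ of length $k$. In (1), delete the blocks of $X$ joining different segments, leaving $D,E,J$ unchanged. Discard the last segment if it is incomplete. This changes $M_r$ by rank $O(mL/k+mk)$ and leaves $\sum_IM_I$, where
$$M_I=\sum_ir_i(J^i_I)^\top\mathcal H(X_I,D_I^i,E_I^i)J_I^i .$$

**Step 3: Merging the inputs.** In the $i$-th summand, replace $u^i$, $D^i$ and $\phi''(z^i)$ by $u^1$, $D^1$ and $\phi''(z^1)$, keeping $w^i$ and $g^i$. Call the resulting sum $\bar M_I$.

Since $\Sigma_l\to\mathbf 1\mathbf 1^\top$, Lemmas A.2 and A.3 give $|M_I-\bar M_I|_2\le\epsilon_I+o_P(1)$. The deterministic numbers $\epsilon_I$ are bounded and tend to zero as $\min I\to\infty$, uniformly in $L$. Nonadjacent segments involve disjoint parameters, so
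$$\Big|\sum_I(M_I-\bar M_I)\Big|_2^2\le2\sum_I\epsilon_I^2+o_P(1)=o(L)+o_P(1).$$

The form (6) is linear in $(E,w)$. Therefore $\bar M_I=\bar J_I^\top\mathcal H(X_I,D_I^1,\bar E_I)\bar J_I$, where
$$\bar J\dot\theta=\Big(u^1,\sum_ir_iw^i\Big),\qquad \bar E_l=\operatorname{diag}(\phi''(z_l^1)\odot\bar g_l),\qquad \bar g_l=\sum_ir_ig_l^i .$$
The computation in Lemma A.1 applies to $\bar J$, with limiting scalars $1$ on $u_l$ and $\rho_l$ on $w_l$. Thus $\sum_I\bar M_I$ has the same limiting counts as
$$\bigoplus_I\Gamma_I\mathcal H(X_I,D_I^1,\bar E_I)\Gamma_I,$$
where $\Gamma_I$ is the diagonal matrix of these scalars.

**Step 4: Summing over segments.** Put $\hat g_l=\bar g_l/\rho_l$, or $\hat g_l=g_l^1$ if $\rho_l=0$. The rows of $(z_l^1,\hat g_l)$ have limiting law $(Z,Z')$, and these vectors are independent of $\tilde X$. Let $\hat E_l=\operatorname{diag}(\phi''(z_l^1)\odot\hat g_l)$ and $\rho_I=\rho_r(\min I/L)$.

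By (14) and Lemma A.3, each block of the direct sum is within $o(1)+o_P(1)$ of $\rho_I\mathcal H(X_I,D_I^1,\hat E_I)$ in $|\cdot|_2$. Here $o(1)$ refers to $L\to\infty$ and is uniform in $I$. By Appendix B, the counts of this last matrix, divided by $km$, converge to $N_k(t/\rho_I)$ at continuity points.

Combine these estimates using (5) and $|N_k-N_\infty|\le4/k$. For $0<\epsilon<t$, the ratio $n(M_r,t)/(Lm)$ lies between the Riemann sums
$$\frac kL\sum_IN_\infty\big((t\pm\epsilon)/\rho_I\big),$$
up to $O(1/k)+o(1)+o_P(1)$. Let $m\to\infty$, $L\to\infty$, $k\to\infty$ and $\epsilon\downarrow0$, in that order. This proves convergence for fixed $r$.

Finally, (4) and (5) bound $n(M_r-M_{r'},\epsilon)/(Lm)$ by $O((\chi/\epsilon)^\gamma)+o_P(1)$, simultaneously for all $\|r-r'\|\le\chi$. The constant is independent of $L$. Since $\bar N_r(t)$ is jointly continuous, a finite net gives uniformity over $\|r\|\le R$. The tail formula follows from Theorem 1 and dominated convergence. ∎

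## E Norms of the Hessian: Proof of Theorem 3

**Nuclear norm.** For $M=\sqrt m\nabla^2f$, we have $\|M\|_*=\int_0^\infty n(M,t)\,dt$ and
$$\frac{n(M,t)}{Lm}\le\min\Big\{2,\frac{|M|_2^2}{Lt^2}\Big\},\qquad |M|_2=O_P(1).$$
Proposition 4.1 therefore gives convergence to $I_L$. Each $I_L$ is positive because $\hat V_l>0$.

In case (H), (4) and dominated convergence give $I_L\to\int_0^\infty N_\infty\in(0,\infty)$.

In case (S), (3) holds along every admissible sequence, and hence uniformly on $[\log L,L^2/\log L]$. This interval contributes $(2c_\phi+o(1))\log L$. By (4), its complement contributes $O(\log\log L)$.

**Spectral norm in case (H): lower bound.** Let $t_L^*=\sup\{t:N_L(t)>0\}$, which is positive. If $t_L^*/L^{3/2}\to0$ along a subsequence, then (3) fails along that subsequence at $t_L=t_L^*+L$. Thus $t_L^*\ge2cL^{3/2}$ for all $L$. Proposition 4.1 gives $\|M\|\ge cL^{3/2}$ with probability tending to one.

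**Spectral norm in case (H): upper bound.** The blocks of $JJ^\top$ give $\|J\|^2\le2+o_P(1)$. Also,
$$\|\mathcal H\|=\|DG\|\le\|D\|\sum_{k<L}\|(DX)^k\| .$$
It suffices to bound every product $D_{l+k}X_{l+k}\cdots D_{l+1}X_{l+1}$ by $C\sqrt L$. Such a bound is known for ReLU [23]. We give a short proof for all of (H).

Following [22], take independent diagonal matrices $\Xi_l$ of uniform signs, and put $\hat X_l=\Xi_lX_l\Xi_{l-1}$. Given the preceding layers, $\hat X_l$ is Ginibre and independent of $\Xi_l$. If $\alpha_{l-1}\ne0$, the signs of $z_l=\Xi_l\hat X_l\Xi_{l-1}\alpha_{l-1}$ are therefore uniform and independent of $\hat X_l$.

After modifying the $D_l$ on an event of probability at most $L2^{-m}$, all $\hat X_l,D_l$ are thus independent, and the diagonal entries of $D_l$ are independent copies of $\xi$. Replacing each $X_l$ by $\hat X_l$ preserves the norms of the products.

Let $Y$ be one of the resulting products, and let $y\sim\mathcal N(0,I_m)$ be independent of it. By rotational invariance, $\|Yy\|^2/\|y\|^2$ is independent of $y$ and is a product of $k$ independent copies of
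$$\Omega=\frac1m\sum_{j\le m}\xi_j^2Z_j^2,$$
where all $\xi_j,Z_j$ are independent. The summands have mean one, and $\xi_j^2\le2$. For $p=\lfloor m/(8L)\rfloor$, their moment generating function gives
$$\mathbb E\Omega^p\le\mathbb Ee^{p(\Omega-1)}\le e^{Cp^2/m}.$$
Projecting $y$ onto a top right singular vector of $Y$, we obtain
$$(p/e)^p\,\mathbb E\|Y\|^{2p}\le\mathbb EZ^{2p}\,\mathbb E\|Y\|^{2p}\le\mathbb E\|Yy\|^{2p}\le(2m)^pe^{CLp^2/m}.$$
Hence $\mathbb E\|Y\|^{2p}\le(CL)^p$ for large $m$. Markov's inequality and a union bound show that all the products have norm at most $C\sqrt L$, except with probability $L^22^{-p}$. Thus $\|M\|\le CL^{3/2}$ with probability tending to one.

Since $c\le I_L\le C$ in this case, $\kappa=\|M\|_*/\|M\|=\Theta(m/\sqrt L)$.

**Case (S).** With probability tending to one, $\|X_l\|\le3$ for every $l$. Given the hidden layers, $g_l$ is then a centered Gaussian vector with covariance of norm at most $C_L$. A union bound gives $\|E\|\le C_L\sqrt{\log m}$, and (1) gives the same bound for $\|M\|$ after enlarging $C_L$. The nuclear norm limit yields $\kappa\ge c_Lm/\sqrt{\log m}$. Finally, $\kappa\le\operatorname{rank}M\le2Lm$. ∎
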